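# THE NUMBER OF DETERMINISTIC PROBLEMS NEEDED TO BOUND A STOCHASTIC NONLINEAR PROGRAM

Claude

*Autonomous unpublished manuscript*

We consider the two-stage problem $\text{Min}_x E\min_y[\varphi(x)+\psi(y)]$ subject to $g(x)+h(y)\ge b$. The costs are convex and bounded below, the constraint functions are concave, and $b$ is a bounded nonnegative random demand with $m$ components. Let $\rho$ be the largest ratio of the maximum of a component to its mean. MANGASARIAN and ROSEN bracketed the optimum with two deterministic problems whose demands may differ by the factor $\rho$. We determine how many scenarios are needed to reduce this factor to $t$. For every distribution, $37m\log4\rho$ scenarios, chosen without knowledge of the costs, give $t=9\sqrt m$. Independence, Lipschitz bounds and complete recourse are not assumed. For the worst distribution the least number of scenarios is $t^{(1+o(1))m/(4t^2)}$ as $t\to\infty$, provided that $\rho\ge2t$ and $\log(m\log\rho)=o(t^{-2}m\log t)$. No deterministic method that sees the problem only through solutions of deterministic instances has a smaller exponent, even if it chooses the instances adaptively. When $\rho\ge(22t)^4$, randomization can reduce the exponent by at most a factor of order $\log t$.

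---

THIS PAPER† determines how closely a limited number of deterministic problems can bracket the optimum of

$$\text{Minimize}_x\ E\min_y[\varphi(x)+\psi(y)],\qquad\text{subject to } g(x)+h(y)\ge b. \tag{1}$$

Here $x$ and $y$ range over convex sets, $\varphi$ and $\psi$ are convex and bounded below, and the $m$ components of $g$ and $h$ are concave. Further concave constraints with constant right-hand sides may be present. The demand $b$ is a bounded nonnegative random vector with a known distribution and positive means. Its components may be dependent. We write $b_{\max}$ for the vector of their largest values and put

$$\rho=\max_j\,(b_{\max})_j/Eb_j .$$

In a typical application, $x$ is capacity installed in advance and $y$ is what is bought once the demand is known. The ratio $\rho$ is large when demand comes in rare surges. Those surges may decide the plan, since the cost of a shortage can be steep or infinite.

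Define

$$\gamma(b,x)=\inf_y\{\varphi(x)+\psi(y)\mid g(x)+h(y)\ge b\},\qquad \alpha(b)=\inf_x\gamma(b,x),\qquad z(b)=\inf_xE\gamma(b,x).$$

An infeasible problem has the value $+\infty$, and we assume that $\gamma(\cdot,x)$ and $\alpha$ are Borel functions. Both are convex and nondecreasing in the demand [14]. The number $z(b)$ is the optimum of (1), and $E\alpha(b)$ is the wait-and-see value.

Extending work of MADANSKY [13], Mangasarian and Rosen [14] showed that

$$\alpha(Eb)\le E\alpha(b)\le z(b)\le\alpha(b_{\max}). \tag{2}$$

The outer terms cost one deterministic problem each. For independent demands they also gave an upper bound on $E\alpha(b)$ that costs $2^m$ problems. FRAUENDORFER [10] later treated dependent demands. BIRGE and WALLACE [8] and BIRGE and WETS [9] found much cheaper upper bounds in the linear case. We ask what guarantee on the gap can be had for a given amount of work.

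We measure the gap on the scale of demand. Let $\mathcal F$ be the class of convex nondecreasing Borel functions $f:\mathbb R_+^m\to[0,\infty]$ with $f(0)=0$. For nonnegative random vectors, write $c\preceq d$ if $Ef(c)\le Ef(d)$ for every $f\in\mathcal F$. A *$t$-bracket* for $b$ is a random vector $d$ with finitely many values, called scenarios, such that

$$b\preceq d\preceq tb .$$

Each function $\gamma(\cdot,x)$ is either identically infinite on $\mathbb R^m_+$ or differs from a member of $\mathcal F$ by a constant. Hence one bracket gives, for every problem (1) at once,

$$z(b/t)\le z(d/t)\le z(b)\le z(d)\le z(tb). \tag{3}$$

The same inequalities hold for the wait-and-see values. The bounds $z(d/t)$ and $z(d)$ are ordinary convex programs with one second-stage block per scenario. An optimal $x$ for the demand $d$ has true expected cost at most $z(d)$. If all the functions are positively homogeneous and the remaining constraints define a cone, the two bounds differ by exactly the factor $t$. The single scenario $b_{\max}$ in (2) is a $\rho$-bracket.

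We prove the following.

1. Every distribution has a $9\sqrt m$-bracket with $O(m\log4\rho)$ scenarios (Theorem 1). For independent demands a bracket of the same order is given in closed form (Theorem 3).

2. The number $N$ of scenarios needed for the factor $t$, for the worst distribution, satisfies

$$\log N=(1+o(1))\,\frac{m\log t}{4t^2} \tag{4}$$

 when $t\to\infty$, $\rho\ge2t$ and $\log(m\log\rho)=o(t^{-2}m\log t)$. The same formula gives the number of deterministic problems that the best adaptive deterministic method must solve (Theorem 6).

3. For independent zero-one demands with a fixed common probability, a deterministic method needs exponentially many problems to improve on the factor $\rho$ of (2) (Theorem 4). For suitable independent demands, a randomized method needs $\exp\Omega(m/t^2)$ problems for the factor $t$, when $t\ge2$ and $m\ge128t^2$ (Theorem 5).

The negative statements concern methods that learn about the costs only by solving deterministic instances. For such methods, $\sqrt m$ is the best order of guarantee that polynomial deterministic effort can give.

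The factor $\sqrt m$ is familiar from two-stage robust optimization, where $b$ ranges over a set and the worst case is minimized. BERTSIMAS and GOYAL [7] obtain it for affine policies. BEN-TAL, EL HOUSNI and GOYAL [5] obtain it by dominating the set with a simplex built from one large demand vector and the unit vectors. The splitting in our Theorem 1 is of this kind, and related arguments approximate set functions [2, 11]. BARVINOK [4] gives an upper bound of the same order as (4) for approximating a symmetric convex body by a polytope.

Those results approximate a single set or function. A bracket must approximate a distribution at all levels of probability simultaneously, which is the purpose of Lemma 2. For the stochastic problem, Bertsimas and Goyal [6] bound the loss of a static solution under symmetry assumptions. SHMOYS and SWAMY [16] obtain close approximations by sampling, for linear problems whose second-stage costs are bounded in terms of the first-stage costs. Our lower bounds use the adversary method found in [3, 11, 12].

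The next section contains four lemmas. The two sections after it construct the brackets and prove their optimality, and the last gives a numerical example.

† Vector inequalities are componentwise, $e_j$ is the $j$th unit vector, and logarithms are natural. For a vector $v$ and an index set $S$ we write $v(S)=\sum_{j\in S}v_j$ and $|v|=\sum_jv_j$. Auxiliary random variables are introduced by enlarging the probability space.

## SOME PRELIMINARY RESULTS

THE RELATION $\preceq$ is transitive and is unaffected by a change of units. It holds unconditionally if it holds conditionally on each event of a finite partition. We also use three consequences of convexity:

$$c\le E(d\mid\mathcal G),\ \ c\ \ \mathcal G\text{-measurable}\quad\Longrightarrow\quad c\preceq d; \tag{5}$$

$$c\preceq\lambda b,\ \ c'\preceq\lambda'b\quad\Longrightarrow\quad c+c'\preceq(\lambda+\lambda')b; \tag{6}$$

$$\lambda f(v)\le f(\lambda v)\qquad(f\in\mathcal F,\ \lambda\ge1). \tag{7}$$

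The first is Jensen's inequality. For the second, write $c+c'$ as a convex combination of $(\lambda+\lambda')c/\lambda$ and $(\lambda+\lambda')c'/\lambda'$. The third follows from $f(0)=0$.

Choose units so that $Eb_j=1$ for all $j$. Fix $0<\varepsilon\le\frac12$. Let $\Gamma$ be the set of numbers $\varepsilon(1+\varepsilon)^i$, $i=0,1,\dots$, that do not exceed $2\rho$, and put

$$G=1+8m\varepsilon^{-2}\log(2\rho/\varepsilon).$$

**LEMMA 1.** *Let $c_j$ be the least point of $\Gamma$ with $c_j\ge b_j$. Then $b\preceq c\preceq(1+2\varepsilon)b$.*

*Proof.* We have $b\le c\le(1+\varepsilon)b+\varepsilon Eb$. Since $Eb\preceq b$, the result follows from (6). ∎

The next lemma replaces the mean in (2) by a short list of conditional means. Every outcome of the demand, however unlikely, is matched with one that is not much smaller in most components. The product of components used in the proof is NASH's bargaining objective [15].

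**LEMMA 2.** *Let $c$ be any random vector with values in $\Gamma^m$. There is a random vector $a$, jointly distributed with $c$ and having at most $G$ values, such that*

$$\sum_jc_j/a_j\le m\qquad\text{and}\qquad a\preceq(1+\varepsilon)^2c .$$

*Every value of $a$ is a convex combination of values of $c$.*

*Proof.* We cut the distribution $\mu_0$ of $c$ into layers $\nu_1,\dots,\nu_n$ with masses $p_1,\dots,p_n$. Let $p_1$ be half the mass of the lightest atom, let $p_2=\varepsilon p_1$, and let $p_{i+1}=(1+\varepsilon)p_i$ for $i\ge2$. The last layer takes whatever mass remains and may be lighter than this.

Put $\Phi(v)=\sum_j\log v_j$. Among the measures $\nu$ of mass $p_i$ with $0\le\nu\le\mu_{i-1}$, let $\nu_i$ be one whose mean $a^i=p_i^{-1}\int v\,d\nu$ maximizes $\Phi$. Set $\mu_i=\mu_{i-1}-\nu_i$.

Suppose that the point $v$ has positive mass under $\mu_i$. For small $s>0$, the measure $(1-s)\nu_i+sp_i\delta_v$ is admissible at step $i$, and its mean is $(1-s)a^i+sv$. Differentiating $\Phi$ at $s=0$ gives

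$$\sum_jv_j/a^i_j\le m\qquad\text{whenever }\mu_i(\{v\})>0. \tag{8}$$

Let $I$ be the layer of $c$, so that $P(c=v,I=i)=\nu_i(\{v\})$, and put $I'=\max(I-1,1)$. Then $c$ has positive mass under $\mu_i$ for every $i\le I'$. For $I\ge2$ this holds because $\nu_I\le\mu_{I-1}$. For $I=1$ it holds because the first layer exhausts no atom.

The choice of masses gives $P(I'=i)\le(1+\varepsilon)p_i$. By (7) and Jensen's inequality, every $f\in\mathcal F$ satisfies

$$Ef(a^{I'})\le\sum_ip_if\big((1+\varepsilon)a^i\big)\le Ef\big((1+\varepsilon)c\big). \tag{9}$$

It remains to reduce the number of vectors. Cover the interval $[m\log\varepsilon,\,m\log2\rho]$ by at most $G$ disjoint half-open intervals of length $\varepsilon^2/8$. Suppose that $i<i'$ and that $\Phi(a^i)$ and $\Phi(a^{i'})$ lie in the same interval. The vector $a^{i'}$ is an average of points satisfying (8). Hence the ratios $r_j=a^{i'}_j/a^i_j$ have sum at most $m$, and

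$$\sum_j(r_j-1-\log r_j)\le\Phi(a^i)-\Phi(a^{i'})<\varepsilon^2/8 .$$

All terms on the left are nonnegative. A term with $r_j\le1/(1+\varepsilon)$ would be at least

$$\log(1+\varepsilon)-\frac{\varepsilon}{1+\varepsilon}=\int_0^\varepsilon\frac{s\,ds}{(1+s)^2}\ge\frac{\varepsilon^2}8 .$$

Therefore $a^i\le(1+\varepsilon)a^{i'}$.

Now let $a=a^i$, where $i$ is the first index for which $\Phi(a^i)$ lies in the same interval as $\Phi(a^{I'})$. This vector has at most $G$ values. Since $i\le I'$, inequality (8) applies to $c$ and gives the first assertion. Since $a\le(1+\varepsilon)a^{I'}$, inequality (9) gives the second. ∎

The remaining two lemmas produce the constant in (4). Let $k$ be an integer with $1\le k\le m/4$, and put

$$\tau=\sqrt{m/k},\qquad B=\lceil\varepsilon\tau\rceil,\qquad t_1=\tau/2+B .$$

Thus $\tau\ge2$ and $B\le\tau$. Divide the indices $1,\dots,m$ into $B$ fixed blocks, each of size at most $\lceil m/B\rceil$.

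**LEMMA 3.** *For every vector of weights $w\ge0$ there is a set $A$ of at most $k$ indices, all in one block and all of positive weight, with the following property. If $r>0$, $|r|\le m$, and $r_j=1$ for $j\in A$, then*

$$\sum_jw_j\min(1,1/r_j)\ge|w|/t_1 .$$

*Proof.* Choose $A$ with the largest weight $V=w(A)$ among the admissible sets. We may assume $V>0$. Call $j$ heavy if $w_j>V/k$.

Each block contains fewer than $k$ heavy indices, so their total weight in that block is at most $V$. The heavy indices in the block of $A$ belong to $A$, since otherwise an addition or an exchange would increase $w(A)$. Thus the indices that are heavy or in $A$ have total weight at most $BV$.

For every other index we use $w_j\le V/k$ and

$$\min(1,1/r_j)\ge2/\tau-r_j/\tau^2,$$

which holds because $\tau\ge2$. The sum $\Sigma$ in the lemma therefore satisfies

$$\Sigma\ge V+\frac2\tau(|w|-BV)-\frac{Vm}{k\tau^2}=\frac2\tau(|w|-BV).$$

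Also $\Sigma\ge V$. Hence $(\tau/2+B)\Sigma\ge|w|$. ∎

We apply Lemmas 2 and 3 repeatedly, using the multiplicative weights rule [1].

**LEMMA 4.** *Let $a$ be a fixed positive vector. Let $c$ have values in $\Gamma^m$ and satisfy $\sum_jc_j/a_j\le m$. Then there is a random vector $u$, jointly distributed with $c$, such that*

$$c\le a+(1-\varepsilon)^{-2}t_1\,E(u\mid c)\qquad\text{and}\qquad u\preceq(1+\varepsilon)^2c .$$

*It has at most $2G\varepsilon^{-2}\tau^2(\log m)\,(60\varepsilon^{-2}\tau\log\tau)^k$ values.*

*Proof.* Each value $v$ of $c$ carries its own weights $w(v)$. Initially $w_j(v)=1$ if $v_j>a_j$, and $w_j(v)=0$ otherwise. We perform $n=\lceil\varepsilon^{-2}t_1\log m\rceil$ rounds.

In round $i$, choose the set $A=A(v)$ of Lemma 3 for the weights $w(v)$. Give $v$ the *label* consisting of $A$ and the numbers $v_j$, $j\in A$. Apply Lemma 2 to the conditional distribution of $c$ given each label, and call the resulting random vector $u^i$. Then

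$$u^i\preceq(1+\varepsilon)^2c,\qquad\sum_jc_j/u^i_j\le m,\qquad u^i_j=c_j\quad\text{for }j\in A(c).$$

The last equality holds because $u^i$ is an average of points having the same label as $c$. Put

$$\zeta^i_j(v)=E\big[\min(1,u^i_j/v_j)\mid c=v\big].$$

Lemma 3 gives $\sum_jw_j(v)\zeta^i_j(v)\ge|w(v)|/t_1$. End the round by multiplying each $w_j(v)$ by $1-\varepsilon\zeta_j^i(v)$.

After $n$ rounds, the total weight of $v$ is at most $m\exp(-\varepsilon n/t_1)$. If $v_j>a_j$, the weight of $j$ is at least $(1-\varepsilon)^{\sum_i\zeta^i_j(v)}$. Since $-\log(1-\varepsilon)\le\varepsilon/(1-\varepsilon)$, it follows that

$$\sum_i\zeta_j^i(v)\ge\frac{1-\varepsilon}{\varepsilon}\Big(\frac{\varepsilon n}{t_1}-\log m\Big)\ge\frac{(1-\varepsilon)^2n}{t_1}.$$

Let $u=u^i$ with $i$ chosen uniformly and independently. Then $u$ satisfies both required relations.

We now count the labels. A block has at most $2m/B$ indices, and $2m/B\ge k$. The number of possible sets $A$ is therefore at most

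$$B\Big(\frac{2em}{Bk}\Big)^k\le\tau\,(2e\tau/\varepsilon)^k .$$

For $j\in A$ we have $v_j>a_j$, and the grid point $v_j$ is determined by the nonnegative integer $\lfloor\log(v_j/a_j)/\log(1+\varepsilon)\rfloor$. By concavity of the logarithm and $k\le m/4$,

$$\sum_{j\in A}\log(v_j/a_j)\le k\log(m/k)=2k\log\tau .$$

Since $\log(1+\varepsilon)\ge2\varepsilon/3$, these integers have sum at most $M=\lfloor3k\varepsilon^{-1}\log\tau\rfloor$. The number of ways to choose them is at most

$$\binom{M+k}{k}\le(4e\varepsilon^{-1}\log\tau)^k .$$

There are thus at most $\tau(60\varepsilon^{-2}\tau\log\tau)^k$ labels. Each label contributes at most $G$ values in each round. Finally, $t_1\le3\tau/2$ gives $n\le2\varepsilon^{-2}\tau\log m$. ∎

## CONSTRUCTION OF THE BOUNDS

WE FIRST show that a nearly linear number of scenarios gives a factor that does not depend on the distribution.

**THEOREM 1.** *Every bounded nonnegative demand $b$ has a $9\sqrt m$-bracket with at most $37m\log4\rho$ scenarios.*

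*Proof.* Take $\varepsilon=\frac12$, and let $c$ and $a$ be given by Lemmas 1 and 2. The set $J=\{j:c_j>\sqrt m\,a_j\}$ has fewer than $\sqrt m$ members. Given $c$ and $a$, let $\xi=c_je_j$ with probability $1/\sqrt m$ for each $j\in J$, and let $\xi=0$ otherwise. Toss an independent fair coin, and set $d=2\sqrt m\,a$ or $d=2\sqrt m\,\xi$ accordingly. Then

$$E(d\mid c,a)=\sqrt m\,a+\sum_{j\in J}c_je_j\ge c,$$

so $b\preceq c\preceq d$ by (5). Since $a\preceq\frac94c$, $\xi\le c$ and $c\preceq2b$, we also have $d\preceq9\sqrt m\,b$.

The vector $a$ has at most $1+32m\log4\rho$ values. The vector $\xi$ has at most $1+m(1+2.5\log4\rho)$ values. The total is at most $37m\log4\rho$. ∎

More scenarios give a smaller factor.

**THEOREM 2.** *Let $k$ be an integer with $1\le k\le m/4$, let $\tau=\sqrt{m/k}$, and let $0<\varepsilon\le\frac12$. Every bounded nonnegative demand $b$ has a $t$-bracket with*

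$$t=(1-\varepsilon)^{-8}(\tau/2+2)$$

*and with at most*

$$\big[4m\varepsilon^{-2}\log(2\rho/\varepsilon)\big]^4\,\big(60\varepsilon^{-2}\tau\log\tau\big)^k$$

*scenarios.*

*Proof.* Let $c$ and $a$ be given by Lemmas 1 and 2. Conditionally on each value of $a$, construct $u$ by Lemma 4. Put $t_2=(1-\varepsilon)^{-2}t_1$ and $d=a+t_2u$.

We have $c\le E(d\mid c,a)$, so $b\preceq d$. By (6),

$$d\preceq(1+t_2)(1+\varepsilon)^2c\preceq(1+t_2)(1+\varepsilon)^2(1+2\varepsilon)\,b .$$

The last coefficient is at most $t$, because $t_1\le(1+2\varepsilon)\tau/2+1$ and $1+2\varepsilon\le(1+\varepsilon)^2\le(1-\varepsilon)^{-2}$.

The number of values of $d$ is at most $G$ times the number in Lemma 4. The stated bound follows from $G\le9m\varepsilon^{-2}\log(2\rho/\varepsilon)$ and $\tau^2\log m\le m^2$. ∎

These constructions work with the whole distribution of $b$, and we make no claim about their running time. For independent demands the layers can be avoided, and a bracket can be written down from the marginals.

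Suppose that the components are independent and that each has at most $\Lambda$ values. Write $b_j=q_j(\omega_j)$, where the $\omega_j$ are independent and uniform on $(0,1)$ and each $q_j$ is nonincreasing. Fix an integer $K$ with $1\le K\le m$. Let $\omega^*$ be the $K$th smallest of the $\omega_j$. Let $j^*$ be chosen uniformly from the indices of the $K$ smallest.

**THEOREM 3.** *Under these assumptions, put $t=K+m/K$. Using an independent coin, define*

$$d=\begin{cases}(tK/m)\,\big(q_1(\omega^*),\dots,q_m(\omega^*)\big)&\text{with probability } m/(Kt),\\ t\,b_{j^*}e_{j^*}&\text{with probability } K/t.\end{cases}$$

*Then $d$ is a $t$-bracket for $b$ with at most $2m\Lambda$ scenarios.*

*Proof.* Write $q=(q_1,\dots,q_m)$. Given all the $\omega_j$, the mean of $d$ is $q(\omega^*)$ plus the sum of $b_je_j$ over the $K$ selected indices. Every other index has $b_j\le q_j(\omega^*)$. Hence $b\preceq d$ by (5).

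By symmetry, $P(\omega_j\le\omega^*\mid\omega^*)=K/m$. Therefore $E(b\mid\omega^*)\ge(K/m)q(\omega^*)$, so that $(K/m)q(\omega^*)\preceq b$. Also $b_{j^*}e_{j^*}\le b$. Thus $d\preceq tb$.

The monotone path $q$ has at most $m\Lambda$ values, and so has $b_{j^*}e_{j^*}$. ∎

The scenario probabilities are elementary. If $\beta_s$ is a binomial variable with parameters $m$ and $s$, then

$$P(\omega^*\le s)=P(\beta_s\ge K),\qquad P(j^*=j,\ \omega_j\le s)=\frac{E\min(\beta_s,K)}{Km}. \tag{10}$$

The choice $K=\lceil\sqrt m\,\rceil$ gives $t\le2\sqrt m+1$. For arbitrary bounded marginals, first apply Lemma 1 with $\varepsilon=\frac12$. This preserves independence, doubles $t$, and gives $\Lambda\le1+2.5\log4\rho$.

## OPTIMALITY OF THE BOUNDS

WE NOW allow methods much more general than a fixed list of scenarios. A *run* solves the deterministic problem for a right-hand side chosen by the method. It returns the optimal value, an optimal solution and a vector of Lagrange multipliers. A method knows the distribution of $b$, but it learns about the problem only through runs. It may choose any right-hand side, and each choice may depend on all earlier answers.

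A method has *factor $t$* if it returns a number $V$ with

$$E\alpha(b)\le V\le E\alpha(tb),$$

whichever valid answers the runs supply. A $t$-bracket with $N$ scenarios gives such a method with $N$ runs, namely $V=E\alpha(d)$.

Our hard problems have no first stage, so $z(b)=E\alpha(b)$ and the lower bounds apply to both values. They have the form

$$\alpha(v)=\min\{f(y)\mid y\ge v,\ y\ge0\}, \tag{11}$$

where $f\in\mathcal F$ is finite and piecewise linear. We place no limit on the number of pieces. A run at $v\ge0$ may be answered with the value $f(v)$, the solution $y=v$, and any nonnegative subgradient of $f$ at $v$. A run at a general $v$ may be answered from a run at its positive part, with zero multipliers for the negative components. It therefore suffices to consider $v\ge0$.

Let $T_\ell(v)$ be the sum of the $\ell$ largest components of $v$, or $|v|$ if $\ell\ge m$. The following function will conceal the true cost.

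**LEMMA 5.** *Let $0<\delta\le1$, let $\ell\ge1$ be an integer, and put*

$$F(v)=T_\ell(v)+(1+\delta)q|v| . \tag{12}$$

*If $S$ contains each index independently with probability $q$, then $P[v(S)>F(v)]\le e^{-\delta\ell}$ for every fixed $v\ge0$.*

*Proof.* If $v$ has at most $\ell$ positive components, then $v(S)\le T_\ell(v)$. Otherwise let $s>0$ be its $\ell$th largest component and put $\eta_j=\min(v_j/s,1)$. Then

$$T_\ell(v)=s\ell+\sum_j(v_j-s)_+,\qquad v(S)\le s\,\eta(S)+\sum_j(v_j-s)_+ .$$

Since $|v|\ge s|\eta|$, the event in question implies $\eta(S)>\ell+(1+\delta)q|\eta|$. On the other hand,

$$Ee^{\delta\eta(S)}\le\exp[q(e^\delta-1)|\eta|]\le\exp[\delta(1+\delta)q|\eta|].$$

Markov's inequality completes the proof. ∎

In the next two theorems the components of $b$ are independent, and each equals $1$ with probability $p$ and $0$ otherwise. Thus $\rho=1/p$.

**THEOREM 4.** *Suppose that a deterministic method makes at most $N\ge1$ runs and has factor $t$ for this demand, on all problems (11) with $f$ positively homogeneous.*

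*(i) If $p=1/(2t)$ and $m\ge2t$, then*

$$\log N\ge(1-o(1))\,\frac{m\log t}{4t^2}-1,$$

*where $o(1)$ depends only on $t$ and tends to zero as $t\to\infty$.*

*(ii) If $p$ and $t<1/p$ are fixed, then $N$ grows exponentially with $m$.*

*Proof.* We may assume that $pm\ge1$ and that exactly $N$ runs are made. Let $0<\delta\le\frac12$ and $\ell=\lceil\delta^{-1}\log(N/\delta)\rceil$. Answer the runs according to the function $F$ of (12), with $q=p$.

Let $v^1,\dots,v^N$ be the right-hand sides chosen, and let $H_i$ index the $\min(\ell,m)$ largest components of $v^i$. At $v^i$ return the gradient of the linear function $v(H_i)+(1+\delta)p|v|$. Let $\mathcal S$ be the family of sets $S$ with $v^i(S)\le F(v^i)$ for all $i$. Define

$$f_-(v)=\max_iv(H_i)+(1+\delta)p|v|,\qquad f_+(v)=\max\Big\{F(v),\ \max_{S\in\mathcal S}v(S)\Big\}.$$

We have $f_-\le F\le f_+$, with equality at every $v^i$. Each returned vector is a subgradient of both $f_-$ and $f_+$ at its point. The method therefore gives the same output for both functions, and so

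$$Ef_+(b)\le t\,Ef_-(b).$$

By Lemma 5, the support of $b$ lies outside $\mathcal S$ with probability at most $Ne^{-\delta\ell}\le\delta$. When it lies in $\mathcal S$, we have $f_+(b)\ge|b|$. Since $E|b|^2\le2(pm)^2$, the Cauchy–Schwarz inequality gives $Ef_+(b)\ge(1-\sqrt{2\delta})pm$. Consequently

$$E\max_ib(H_i)\ge m\Big[(1-\sqrt{2\delta})\,p/t-(1+\delta)p^2\Big]. \tag{13}$$

For (ii), choose $\delta$ so small that the bracket in (13) is positive. The left side is at most $\ell$. Hence $\ell$, and with it $\log N$, is at least a constant multiple of $m$ for large $m$.

For (i), every $\theta>0$ satisfies

$$\theta\,E\max_ib(H_i)\le\log\sum_iEe^{\theta b(H_i)}\le\log N+\ell pe^\theta .$$

For large $t$, take $\delta=1/\log t$ and $e^\theta=\delta^2/p=2t\delta^2$. Then $\theta=(1-o(1))\log t$, and $\ell pe^\theta=\delta^2\ell\le\delta\log N+1$. The right side of (13) equals $(1-o(1))m/(4t^2)$. Therefore

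$$(1+\delta)\log N+1\ge(1-o(1))\,\frac{m\log t}{4t^2}.\qquad∎$$

With $t=\kappa\sqrt m$ and $\kappa$ fixed, part (i) requires $m^{(1-o(1))/(8\kappa^2)}$ runs. Thus no polynomial number of runs improves the order $\sqrt m$ of Theorems 1 and 3. Part (ii) shows that, for these demands, no subexponential number of runs improves the factor given by the two problems in (2).

Sampling does not remove the difficulty.

**THEOREM 5.** *Let $t\ge2$, $m\ge128t^2$ and $p=(22t)^{-4}$. Suppose that a randomized method makes at most $N$ runs, and that on each problem (11) it attains the factor $t$ with probability at least $\frac23$. Then*

$$N\ge\tfrac16\exp\lfloor m/(32t^2)\rfloor .$$

*Proof.* Define $F$ by (12) with $\delta=1$, $q=1/(8t)$ and $\ell=\lfloor m/(32t^2)\rfloor$. Put $\sigma=m/(16t)$, so that $\sigma\ge16$. For each index set $S$ define

$$f_0(v)=(F(v)-\sigma)_+,\qquad f_S(v)=\max\{f_0(v),\ v(S)-\sigma\}.$$

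Since $F(tb)\le\sigma/2+|b|/4$, we have $f_0(tb)\le\frac14(|b|-2\sigma)_+$. Take $e^\theta=2\sigma/(pm)=1/(8tp)$, so that $\theta\ge1$. Then

$$4Ef_0(tb)\le Ee^{\theta(|b|-2\sigma)}\le\exp(pme^\theta-2\sigma\theta)=(8etp)^{2\sigma}\le p^{3\sigma/2}.$$

Suppose that $S$ has at least $\sigma+2$ members, and fix $\lceil\sigma\rceil+1$ of them. With probability at least $p^{\sigma+2}\ge p^{3\sigma/2}$ all of these are demanded, and then $f_S(b)\ge1$. Hence

$$Ef_S(b)>Ef_0(tb). \tag{14}$$

Now choose $S$ as in Lemma 5, independently of the method's coins. Its size has mean $2\sigma$ and variance at most $2\sigma$. By Chebyshev's inequality, (14) fails with probability at most $2\sigma/(\sigma-2)^2<\frac16$.

Fix a rule for answering runs on $f_0$. Use the same answer for $f_S$ whenever $v(S)\le F(v)$. This is valid because then $f_S(v)=f_0(v)$, while $f_S\ge f_0$ everywhere. The right-hand sides chosen on $f_0$ are independent of $S$. By Lemma 5, the two executions differ with probability at most $Ne^{-\ell}$.

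On $f_0$ the output is at most $Ef_0(tb)$ with probability at least $\frac23$. By (14), the method therefore fails on $f_S$ with probability at least $\frac23-\frac16-Ne^{-\ell}$. This cannot exceed $\frac13$, so $N\ge e^\ell/6$. ∎

Thus polynomially many runs cannot give a factor of smaller order than $\sqrt{m/\log m}$, even with randomization. The exponents in Theorems 4 and 5 differ by a factor of order $\log t$. We have not determined which of them is correct for randomized methods. For deterministic methods the upper and lower bounds meet.

**THEOREM 6.** *Consider all nonnegative demands with $m$ components and ratio at most $\rho$. Let $N_1$ be the least number such that each has a $t$-bracket with at most $N_1$ scenarios. Let $N_2$ be the least number such that each admits a deterministic method of factor $t$ with at most $N_2$ runs. If $t\to\infty$, $\rho\ge2t$ and $\log(m\log\rho)=o(t^{-2}m\log t)$, then*

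$$\log N_1=(1+o(1))\,\frac{m\log t}{4t^2}\qquad\text{and}\qquad\log N_2=(1+o(1))\,\frac{m\log t}{4t^2}.$$

*Proof.* We have seen that $N_2\le N_1$. The hypotheses force $t\le m$ eventually, since otherwise $t^{-2}m\log t$ would tend to zero along a subsequence while $\log(m\log\rho)$ tends to infinity. Hence $\log t\le\log m=o(t^{-2}m\log t)$, and so $m/t^2\to\infty$. Theorem 4(i) now gives the lower bound for $N_2$.

For the upper bound on $N_1$, apply Theorem 2 with

$$\varepsilon=1/\log t,\qquad k=\Big\lceil\frac{m}{4[(1-\varepsilon)^8t-2]^2}\Big\rceil .$$

The resulting factor is at most $t$. We have $k=(1+o(1))m/(4t^2)$ and $\tau=(2-o(1))t$. Therefore

$$\log N_1\le k\,[\log t+O(\log\log t)]+O(\log(m\log\rho))=(1+o(1))\,\frac{m\log t}{4t^2}.\qquad∎$$

## NUMERICAL EXAMPLE

SUPPOSE THAT $m=100$ locations have independent demands, each equal to $1$ with probability $0.001$ and to $0$ otherwise. A common capacity $x$ is installed at unit cost, and shortages are charged by their Euclidean norm:

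$$\text{Minimize}_{x\ge0}\ E\min_{y\ge0}\Big[x+5\big(\textstyle\sum_jy_j^2\big)^{1/2}\Big],\qquad\text{subject to } x+y_j\ge b_j\quad(j=1,\dots,100).$$

The symmetry of the problem lets us find the true optimum for comparison. For $0\le x\le1$,

$$E\gamma(b,x)=x+5(1-x)E|b|^{1/2},\qquad E|b|^{1/2}\approx0.0972 .$$

Thus $z(b)\approx0.486$, attained at $x=0$.

The two deterministic problems in (2) have the values $0.001$ and $1$. They differ by the full factor $\rho=1000$. The bound of [14] based on independence has $2^{100}$ terms.

We apply Theorem 3 with $K=10$, so that $t=20$. By (10) there are 102 scenarios:

- each of the 100 vectors $20e_j$, with probability approximately $0.00005$;
- the vector $(2,\dots,2)$, with probability less than $10^{-17}$;
- the zero vector, with the remaining probability.

For $0\le x\le20$ the objective with these scenarios is, to the accuracy shown, $x+0.025(20-x)$. It is least at $x=0$, which is the true optimal decision. Hence $z(d)\approx0.500$, and by homogeneity $z(d/20)\approx0.025$. Together with (2), the inequalities (3) give

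$$0.001<0.025<0.486<0.500<1 .$$

The ratio of the upper to the lower bound falls from 1000 to 20.

## REFERENCES

1. S. Arora, E. Hazan, and S. Kale, "The Multiplicative Weights Update Method: A Meta-Algorithm and Applications," *Theory of Computing* **8**, 121–164 (2012).
2. A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan, and T. Roughgarden, "Sketching Valuation Functions," *Proc. 23rd ACM-SIAM Symposium on Discrete Algorithms*, pp. 1025–1035, 2012.
3. I. Bárány and Z. Füredi, "Computing the Volume Is Difficult," *Discrete Comput. Geom.* **2**, 319–326 (1987).
4. A. Barvinok, "Thrifty Approximations of Convex Bodies by Polytopes," *Int. Math. Res. Notices* **2014**, 4341–4356 (2014).
5. A. Ben-Tal, O. El Housni, and V. Goyal, "A Tractable Approach for Designing Piecewise Affine Policies in Two-Stage Adjustable Robust Optimization," *Math. Programming* **182**, 57–102 (2020).
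6. D. Bertsimas and V. Goyal, "On the Power of Robust Solutions in Two-Stage Stochastic and Adaptive Optimization Problems," *Math. Opns. Res.* **35**, 284–305 (2010).
7. ——— and ———, "On the Power and Limitations of Affine Policies in Two-Stage Adaptive Optimization," *Math. Programming* **134**, 491–531 (2012).
8. J. R. Birge and S. W. Wallace, "A Separable Piecewise Linear Upper Bound for Stochastic Linear Programs," *SIAM J. Control Optim.* **26**, 725–739 (1988).
9. ——— and R. J-B Wets, "Sublinear Upper Bounds for Stochastic Programs with Recourse," *Math. Programming* **43**, 131–149 (1989).
10. K. Frauendorfer, "Solving SLP Recourse Problems with Arbitrary Multivariate Distributions: The Dependent Case," *Math. Opns. Res.* **13**, 377–394 (1988).
11. M. X. Goemans, N. J. A. Harvey, S. Iwata, and V. Mirrokni, "Approximating Submodular Functions Everywhere," *Proc. 20th ACM-SIAM Symposium on Discrete Algorithms*, pp. 535–544, 2009.
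12. A. Hinrichs, E. Novak, and H. Woźniakowski, "The Curse of Dimensionality for the Class of Monotone Functions and for the Class of Convex Functions," *J. Approx. Theory* **163**, 955–965 (2011).
13. A. Madansky, "Inequalities for Stochastic Linear Programming Problems," *Management Sci.* **6**, 197–204 (1960).
14. O. L. Mangasarian and J. B. Rosen, "Inequalities for Stochastic Nonlinear Programming Problems," *Opns. Res.* **12**, 143–154 (1964).
15. J. F. Nash, "The Bargaining Problem," *Econometrica* **18**, 155–162 (1950).
16. D. B. Shmoys and C. Swamy, "An Approximation Scheme for Stochastic Linear Programming and Its Application to Stochastic Integer Programs," *J. ACM* **53**, 978–1012 (2006).
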